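# Coverability Implies Low Regret by a Single Change of Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Foster, Bai, Jiang and Kakade (2022) proved that, under Bellman completeness, the GOLF algorithm has regret $O\big(H\sqrt{C_{\mathsf{cov}}T\log(TH|\mathcal F|/\delta)\log T}\big)$, where $C_{\mathsf{cov}}$ is the *coverability coefficient*. We give a short, self-contained proof of this theorem with explicit constants. We charge the Bellman residual of each round against the squared residuals of that round and all *later* rounds. The exploration argument then reduces to the elementary change of measure from offline reinforcement learning and the inequality $u-ku^2\le 1/(4k)$. It needs no burn-in phase, cumulative density ratio, regularizer, Cauchy–Schwarz step or elliptic potential lemma.

## 1 Introduction

In offline reinforcement learning, coverage is easy to use. If an occupancy measure $d$ and a data distribution $\mu$ satisfy $d\le C\mu$, then every bounded function $\phi$ satisfies

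$$
\mathbb E_d[\phi]\le C\,\mathbb E_\mu[\phi_+]. \tag{1}
$$

Xie et al. (2022) showed that an online learner benefits from such a $\mu$ without knowing it or sampling from it. Here (1) appears to be of no help, since the learner controls its error only under the distributions it has played. Their proof therefore changes measure to the sum of the past occupancies. It then controls the resulting ratios with a stopping time and a logarithmic potential at each state-action pair. This suggests a question:

> *Can the online guarantee be derived directly from the offline change of measure (1)?*

### 1.1 Our Results

We show that it can, once the order of summation is exchanged.

1. We prove Theorem 1 of Xie et al. (2022) for the same algorithm, under the same assumptions and with the same logarithmic factors (Section 3). The exploration argument consists of Lemmas 2 and 3, each proved in one display.
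2. The same argument tolerates inexact coverage and recovers their bound on the sequential extrapolation coefficient (Section 4).

The two standard facts about GOLF that we need are proved in Appendix A. The only results used without proof are Markov's inequality and Hoeffding's lemma. Section 5.1 compares the argument with earlier ones.

**Notation.** We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$, and $\ell_T=\sum_{k=1}^T 1/k\le 1+\log T$.

## 2 Background: Online Reinforcement Learning and Coverability

The setting is that of Xie et al. (2022).

**Markov decision processes.** An MDP has countable state and action spaces $\mathcal X$ and $\mathcal A$, a horizon $H$, and a fixed initial state $x_1$. Taking action $a_h$ in state $x_h$ gives reward $r_h=R_h(x_h,a_h)\in[0,1]$ and next state $x_{h+1}\sim P_h(\cdot\mid x_h,a_h)$. The total reward lies in $[0,1]$.

For a policy $\pi$, let $J(\pi)$ be the expected total reward and $d_h^\pi$ the law of $(x_h,a_h)$. The Bellman operator is

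$$
(\mathcal T_hg)(x,a)=R_h(x,a)+\mathbb E_{x'\sim P_h(\cdot\mid x,a)}\Big[\max_{a'}g(x',a')\Big].
$$

An optimal policy $\pi^\star$ has value function $Q^\star$, with $Q^\star_{H+1}=0$, $Q_h^\star=\mathcal T_hQ_{h+1}^\star$ and $J(\pi^\star)=\max_aQ_1^\star(x_1,a)$.

**Online learning.** In round $t\in[T]$, the learner runs a policy $\pi^t$ for one episode and sees the trajectory $(x_h^t,a_h^t,r_h^t)_{h\in[H]}$. We write $d_h^t=d_h^{\pi^t}$ and

$$
\mathrm{Reg}=\sum_{t=1}^T\big(J(\pi^\star)-J(\pi^t)\big).
$$

**Function approximation.** The learner has a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where each $\mathcal F_h$ consists of functions $\mathcal X\times\mathcal A\to[0,1]$. We set $f_{H+1}=0$. Each $f\in\mathcal F$ has a greedy policy $\pi_f$ and Bellman residuals

$$
e_h^f=f_h-\mathcal T_hf_{h+1}.
$$

**Assumption 1 (Completeness).** $\mathcal T_hf_{h+1}\in\mathcal F_h$ for every $f\in\mathcal F$ and $h\in[H]$.

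This gives $|e_h^f|\le1$ and, by backward induction, $Q^\star\in\mathcal F$.

**Definition 1 (Coverability).** $C_{\mathsf{cov}}$ is the infimum of the numbers $C$ for which there are distributions $\mu_1,\dots,\mu_H$ on $\mathcal X\times\mathcal A$ such that $d_h^{\pi_f}\le C\mu_h$ pointwise for every $f\in\mathcal F$ and $h\in[H]$.

## 3 One Change of Measure Bounds the Regret

### 3.1 Main Result

**Algorithm.** GOLF (Jin, Liu and Miryoosefi, 2021) takes a width $\beta$ and starts from $\mathcal F^0=\mathcal F$. In round $t$, it picks $f^t\in\mathcal F^{t-1}$ maximizing $\max_af_1(x_1,a)$ and runs $\pi^t=\pi_{f^t}$. It then sets

$$
\mathcal F^t=\Big\{f\in\mathcal F:\ \mathcal L_h^t(f_h,f_{h+1})-\min_{g\in\mathcal F_h}\mathcal L_h^t(g,f_{h+1})\le\beta\ \text{ for all }h\in[H]\Big\},
$$

where

$$
\mathcal L_h^t(g,g')=\sum_{i=1}^t\Big(g(x_h^i,a_h^i)-r_h^i-\max_{a}g'(x_{h+1}^i,a)\Big)^2.
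$$

**Theorem 1.** *Suppose Assumption 1 holds. Let $\delta\in(0,1]$, $T\ge1$ and $\beta\ge\log(TH|\mathcal F|/\delta)$. With probability at least $1-\delta$, GOLF satisfies*

$$
\mathrm{Reg}\le H\sqrt{C_{\mathsf{cov}}\,T\,(6\beta+1)\,\ell_T}.
$$

Take $\beta=c\log(TH|\mathcal F|/\delta)$ for any absolute constant $c\ge1$. For $T\ge2$, the bound becomes

$$
\mathrm{Reg}\le O\Big(H\sqrt{C_{\mathsf{cov}}\,T\log(TH|\mathcal F|/\delta)\log T}\Big),
$$

which is Theorem 1 of Xie et al. (2022). Their statement implicitly assumes $T\ge2$, since $\log 1=0$.

### 3.2 Proof of Theorem 1: Why Does the Offline Inequality Suffice?

**An inequality for real numbers.** The first lemma involves no distributions.

**Lemma 2.** *For all real numbers $u_1,\dots,u_T$,*

$$
\sum_{i=1}^T\Big(u_i-\sum_{t=i}^Tu_t^2\Big)_+\le\frac{\ell_T}{4}.
$$

**Proof.** Let $i_1<\dots<i_n$ index the positive terms. The square $u_{i_k}^2$ is subtracted in $k$ of them, namely those indexed by $i_1,\dots,i_k$. Dropping all other squares bounds the sum by

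$$
\sum_{k=1}^n\big(u_{i_k}-k\,u_{i_k}^2\big)\le\sum_{k=1}^n\frac1{4k}\le\frac{\ell_T}4.\qquad\blacksquare
$$

**Change of measure.** The next lemma is the only step that uses coverage.

**Lemma 3.** *Let $d^1,\dots,d^T$ and $\mu$ be distributions with $d^t\le C\mu$ for all $t$. For all bounded functions $g_1,\dots,g_T$,*

$$
\sum_{t=1}^T\mathbb E_{d^t}[g_t]-\sum_{t=1}^T\sum_{i=1}^t\mathbb E_{d^i}[g_t^2]\le\frac{C\ell_T}{4}.
$$

**Proof.** Group the terms on the left by distribution. Then apply (1), and apply Lemma 2 pointwise:

$$
\sum_{i=1}^T\mathbb E_{d^i}\Big[g_i-\sum_{t=i}^Tg_t^2\Big]
\le C\,\mathbb E_\mu\bigg[\sum_{i=1}^T\Big(g_i-\sum_{t=i}^Tg_t^2\Big)_+\bigg]
\le\frac{C\ell_T}4.\qquad\blacksquare
$$

The lemma is deterministic, and we will apply it to the realized run of the algorithm. It is therefore harmless that the function integrated against $d^i$ depends on later rounds.

**Bounding the regret.** Write $e_h^t=e_h^{f^t}$. By the standard confidence bound (Lemma 6 in Appendix A), with probability at least $1-\delta$, all $t\in[T]$ and $h\in[H]$ satisfy

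$$
Q^\star\in\mathcal F^{t-1}\qquad\text{and}\qquad\sum_{i=1}^t\mathbb E_{d_h^i}\big[(e_h^t)^2\big]\le6\beta+1. \tag{2}
$$

Indeed, the terms $i<t$ contribute at most $6\beta$ because $f^t\in\mathcal F^{t-1}$, and the term $i=t$ contributes at most $1$. We work on this event.

Since $Q^\star\in\mathcal F^{t-1}$, the choice of $f^t$ gives $J(\pi^\star)\le\max_af_1^t(x_1,a)$. Telescoping along the trajectory (Lemma 7) then yields

$$
\mathrm{Reg}\le\sum_{h=1}^H\sum_{t=1}^T\mathbb E_{d_h^t}[e_h^t].
$$

We may assume $C_{\mathsf{cov}}<\infty$. Fix $C>C_{\mathsf{cov}}$ and $\eta>0$. In each layer, apply Lemma 3 with $g_t=\eta e_h^t$, divide by $\eta$, and use (2):

$$
\mathrm{Reg}\le H\Big(\eta\,T(6\beta+1)+\frac{C\ell_T}{4\eta}\Big). \tag{3}
$$

The minimum over $\eta$ is $H\sqrt{CT(6\beta+1)\ell_T}$. Letting $C\downarrow C_{\mathsf{cov}}$ proves the theorem. $\blacksquare$

## 4 What Else Does the Argument Give?

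Neither result in this section is needed for Theorem 1.

**Inexact coverage.** Occupancy mass that $C\mu_h$ fails to cover costs only an additive term.

**Proposition 4.** *In the setting of Theorem 1, suppose $C>0$ and distributions $\mu_1,\dots,\mu_H$ satisfy $\sum_{x,a}\big(d_h^{\pi_f}(x,a)-C\mu_h(x,a)\big)_+\le\varepsilon$ for all $f$ and $h$. Then, with probability at least $1-\delta$,*

$$
\mathrm{Reg}\le H\sqrt{CT(6\beta+1)\ell_T}+HT\varepsilon.
$$

**Proof.** In each layer, the proof of (3) applies (1) to $T$ functions, each bounded above by $\eta$. Under the present hypothesis, (1) holds for such functions with an extra term $\eta\varepsilon$. After division by $\eta$, this adds $HT\varepsilon$ to (3). $\blacksquare$

**The sequential extrapolation coefficient.** Xie et al. (2022, Section 5.2) define this coefficient as the supremum of the sum below. They bound it by $O(C\log T)$ using a second burn-in argument. The bound also follows from Lemma 3 by rescaling.

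**Proposition 5.** *If $d^t\le C\mu$ and $|\psi_t|\le1$ for all $t\in[T]$, then*

$$
\sum_{t=1}^T\frac{\mathbb E_{d^t}[\psi_t]^2}{\max\big\{1,\sum_{i<t}\mathbb E_{d^i}[\psi_t^2]\big\}}\le2C\ell_T.
$$

**Proof.** Let $m_t=\mathbb E_{d^t}[\psi_t]$ and let $B_t$ be the denominator, so that $\sum_{i\le t}\mathbb E_{d^i}[\psi_t^2]\le2B_t$. With $g_t=m_t\psi_t/(4B_t)$, the left side of Lemma 3 is at least $\sum_tm_t^2/(8B_t)$. $\blacksquare$

## 5 Discussion

The proof explains why the learner never needs data from $\mu$. The function integrated against $\mu$ in Lemma 3 is at most $\ell_T/4$ at every point, so nothing has to be estimated under $\mu$.

### 5.1 Related Work

**The original proof.** Theorem 1, up to constants, is due to Xie et al. (2022), as is the plan of bounding on-policy error by in-sample squared error under coverability. Their exploration argument has five steps:

1. Identify coverability with cumulative reachability.
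2. Define a burn-in time for each state-action pair.
3. Bound the error incurred during burn-in.
4. Apply Cauchy–Schwarz, weighted by cumulative occupancy, to the remainder.
5. Bound the resulting ratios by a per-state potential lemma.

Lemmas 2 and 3 replace all five. Liu, Viano and Cevher (2023) and Foster et al. (2024) adapt the original argument, and Voitovych et al. (2026) invoke it in their surprise lemma.

**Shorter variants.** The shortest earlier route known to us avoids burn-in by regularizing the weights to $D^t=\mu+\sum_{i\le t}d^i$. We attribute this device, from memory, to the appendix of Chen et al. (2025). That route still needs the weighted Cauchy–Schwarz step and the logarithmic potential bound $\sum_td^t/D^t\le\log(1+CT)$. To reach the stated $\log T$, it must also treat $C>T$ separately. The present proof needs none of these steps and no choice of weights.

Block, Rakhlin and Shetty (2024) replace the potential with a count of the rounds in which a density is large relative to its past average. Their decoupling inequality has prefactor $C\log^2T$, so it does not give the rate in Theorem 1.

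**The closest inequality.** Maximizing the left side of Lemma 3 over the $g_t$ shows that the lemma is equivalent to

$$
\sum_{t=1}^T\mathbb E_{d^t}\bigg[\frac{d^t}{d^1+\dots+d^t}\bigg]\le C\ell_T.
$$

Amortila et al. (2024, Lemma E.3) prove this with right side $5C\log T$, using burn-in and the potential lemma. Thus Lemma 3 is known up to its constant, and our contribution is its proof. Before maximization, the expression is *linear* in the occupancies, so (1) applies to it directly. We are not aware of an earlier use of this observation or of Lemma 2.

**Borrowed ideas.** Harmonic sums over successive visits are familiar from tabular regret analysis (Azar, Osband and Munos, 2017). Comparing a linear on-policy term with a multiple of the in-sample squared error follows the decoupling coefficient of Dann et al. (2021). Lemma 6 is, up to constants, Lemmas 39 and 40 of Jin et al. (2021), and we prove it by the standard exponential moment method for least squares. Lemma 7 is due to Jiang et al. (2017).

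### 5.2 Future Directions

- *The logarithm.* Lemma 2 holds with equality at $u_t=1/(2t)$. This does not settle whether the regret of GOLF must carry the factor $\sqrt{\log T}$.
- *Coverage relative to a function class.* Xie et al. show that covering squared Bellman residuals, summed over layers, is insufficient for online learning. Our proof needs (1), layer by layer, only for the functions $\eta e_h^i-\eta^2\sum_{t\ge i}(e_h^t)^2$. Are there natural classes for which this is much weaker than coverability?

## Appendix A: Proofs from Section 3

We use Hoeffding's lemma (Hoeffding, 1963): if $\xi$ has mean zero and takes values in an interval of length $1$, then $\mathbb E\exp(\lambda\xi)\le\exp(\lambda^2/8)$ for every real $\lambda$.

**Lemma 6 (Confidence sets).** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$, the following hold for all $0\le t\le T$:*

1. *$Q^\star\in\mathcal F^t$.*
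2. *$\sum_{i=1}^t\mathbb E_{d_h^i}[(e_h^f)^2]\le6\beta$ for all $f\in\mathcal F^t$ and $h\in[H]$.*

**Proof.** Both claims are trivial for $t=0$. So that the process is always defined, let GOLF pick any member of $\mathcal F$ if its confidence set is empty.

Fix $f\in\mathcal F$ and $h\in[H]$. For episode $i$, put

$$
v_i=e_h^f(x_h^i,a_h^i),\qquad
\xi_i=r_h^i+\max_af_{h+1}(x_{h+1}^i,a)-(\mathcal T_hf_{h+1})(x_h^i,a_h^i),
$$

and $Y_i=(v_i-\xi_i)^2-\xi_i^2=v_i^2-2v_i\xi_i$. Then

$$
\sum_{i=1}^tY_i=\mathcal L_h^t(f_h,f_{h+1})-\mathcal L_h^t(\mathcal T_hf_{h+1},f_{h+1}).
$$

Let $\mathbb E_i$ denote expectation given the first $i-1$ episodes and the policies $\pi^1,\dots,\pi^i$. Given also $(x_h^i,a_h^i)$, the reward is fixed, so $\xi_i$ has mean zero and lies in an interval of length $1$. Hoeffding's lemma with $\lambda=2v_i$ gives

$$
\mathbb E_i\big[\exp(-Y_i)\mid x_h^i,a_h^i\big]\le\exp(-v_i^2/2)\le1-v_i^2/3.
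$$

The last step follows from convexity, since $v_i^2\le1$ and $\exp(-1/2)\le2/3$. Averaging over $(x_h^i,a_h^i)\sim d_h^i$ and using $1-s\le\exp(-s)$, we get

$$
\mathbb E_i\exp\Big(\tfrac13\mathbb E_{d_h^i}\big[(e_h^f)^2\big]-Y_i\Big)\le1.
$$

By the tower rule, the product of these exponentials over $i\le t$ has mean at most $1$. By Markov's inequality, it exceeds $\exp(\beta)$ with probability at most $\delta/(TH|\mathcal F|)$. A union bound shows that, with probability at least $1-\delta$, every $(t,h,f)\in[T]\times[H]\times\mathcal F$ satisfies

$$
\frac13\sum_{i=1}^t\mathbb E_{d_h^i}\big[(e_h^f)^2\big]\le\mathcal L_h^t(f_h,f_{h+1})-\mathcal L_h^t(\mathcal T_hf_{h+1},f_{h+1})+\beta. \tag{4}
$$

For the first claim, take any $g\in\mathcal F_h$ and let $f$ be $Q^\star$ with its $h$-th coordinate replaced by $g$. This $f$ lies in the product class $\mathcal F$. The left side of (4) is nonnegative and $\mathcal T_hQ_{h+1}^\star=Q_h^\star$, so

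$$
\mathcal L_h^t(Q_h^\star,Q_{h+1}^\star)-\mathcal L_h^t(g,Q_{h+1}^\star)\le\beta.
$$

As $g$ and $h$ were arbitrary, $Q^\star\in\mathcal F^t$.

For the second claim, let $f\in\mathcal F^t$. Since $\mathcal T_hf_{h+1}\in\mathcal F_h$, the right side of (4) is at most $2\beta$. $\blacksquare$

**Lemma 7 (Telescoping).** *Every $f\in\mathcal F$ satisfies*

$$
\max_af_1(x_1,a)-J(\pi_f)=\sum_{h=1}^H\mathbb E_{d_h^{\pi_f}}[e_h^f].
$$

**Proof.** Since $\pi_f$ is greedy for $f$,

$$
\mathbb E_{d_h^{\pi_f}}[e_h^f]=\mathbb E^{\pi_f}\big[f_h(x_h,a_h)-r_h-f_{h+1}(x_{h+1},a_{h+1})\big].
$$

Sum over $h$, and use $f_{H+1}=0$ and $f_1(x_1,a_1)=\max_af_1(x_1,a)$. $\blacksquare$
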